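# COLUMN GENERATION FOR SS/TDMA TRAFFIC ASSIGNMENT: A SHORT PROOF OF THE $O(Mn^2)$ BOUND BY MERGING ROWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *In the set covering approach to SS/TDMA scheduling, a new column is obtained by choosing independent nonzero entries of the traffic matrix so as to minimize the largest of them, less the sum of their simplex multipliers. Minoux (1986) showed that $O(Mn^2)$ elementary operations suffice for an $n\times n$ matrix with $M$ nonzero entries. We give a short, self-contained proof of this theorem, valid for arbitrary real multipliers. His scan of the entries by increasing value is retained. The network flow argument is replaced by one induction on the order of a matrix, in which two rows are merged and a column is deleted.*

Keywords: Column generation; assignment problem; min-max-min-sum objective; reoptimization.

**Résumé.** — *Minoux (1986) a montré que le sous-problème de génération de colonnes associé à une matrice de trafic AMRT d'ordre $n$, ayant $M$ termes non nuls, se résout en $O(Mn^2)$ opérations élémentaires. Nous en donnons une preuve courte et autonome. L'examen des termes par valeurs croissantes est conservé. L'argument de flots est remplacé par une récurrence où l'on fusionne deux lignes et supprime une colonne.*

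Mots clés : génération de colonnes ; affectation ; critère min-max-min-somme ; réoptimisation.

## 1. INTRODUCTION

A satellite operating in SS/TDMA mode serves its earth stations through a succession of *switching modes*, in each of which a station sends to at most one station and receives from at most one. When traffic blocks may not be split, a mode lasts as long as its largest block, and one seeks a succession of modes carrying all the traffic in the shortest time.

Balas and Landweer (1983) based heuristics on a *set covering* model of this problem, with one variable for each mode. Minoux (1986) solved the continuous relaxation of the model by *column generation*. His main theorem states that a mode of least reduced cost can be found in time $O(Mn^2)$, where $n$ is the order of the traffic matrix and $M$ the number of its nonzero entries. Objectives of this kind, which add a min-max term to a min-sum term, were later studied in general by Minoux (1989) and Punnen (1994).

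Minoux's proof admits the entries one at a time, by increasing value, and repairs an optimal assignment in time $O(n^2)$ after each admission. The difficulty lies in the repair. He treats it as a flow change along a circuit of the incremental graph, found by the algorithm of Dijkstra (1959). The dual variables which make that algorithm applicable come from the procedure of Busacker and Gowen (1961), as improved by Edmonds and Karp (1972).

The other known justifications of the repair use a stage of the Hungarian method of Kuhn (1955), or its shortest augmenting path version (see Jonker and Volgenant 1987). The closest to our setting is the dynamic Hungarian algorithm of Korsah, Stentz and Dias (2007). In these arguments one grows a tree while maintaining labels, exchanges the assignment along a path of the tree, and checks that suitably corrected dual variables remain feasible.

We show here that one short induction does all of this. The proof involves no graph, path or tree, and it invokes no outside result.

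The repair bound itself is not new, and the ingredients of the induction have classical sources. Certifying an assignment by adding constants to rows and columns goes back to Egerváry (1931) and Kuhn (1955). Our merging formula (3) is Dijkstra's label update, read as an elimination step in the min-plus algebra (for this view of path algorithms, see Carré 1971). Merging two rows, and deciding afterwards which of them receives the deleted column, is the device of the degree-two rule of Karp and Sipser (1981) for unweighted matchings. Our contribution is to combine these in a statement, Lemma 1, whose induction delivers the assignment, its certificate and the running time together. We have not met this argument in the literature.

## 2. THE COLUMN GENERATION SUBPROBLEM. REDUCED FORMS OF A MATRIX

Let $T$ be a nonnegative $n\times n$ matrix with $M\ge1$ nonzero entries, numbered so that
$$t_1\le t_2\le\dots\le t_M .$$
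Entry $l$ carries a real multiplier $\pi_l$, of either sign. A subset $S\subseteq\{1,\dots,M\}$ is *independent* if no two of its entries share a row or a column. Put
$$c(S)=\max_{l\in S}t_l,\qquad \pi(S)=\sum_{l\in S}\pi_l .$$
The *column generation subproblem* is:
$$\text{find a nonempty independent subset } S \text{ minimizing } c(S)-\pi(S). \tag{1}$$
If the empty subset is also admitted, with cost $0$, one further comparison settles the matter. Time is measured by the number of additions, subtractions, comparisons and memory accesses.

For an $n\times n$ matrix $Q$ and a permutation $\sigma$, write $Q(\sigma)=\sum_i q_{i\sigma(i)}$. We call $(R,\sigma)$ a *reduced form* of $Q$ if:

- $R$ is obtained from $Q$ by adding constants to rows and to columns;
- $R$ is nonnegative, and vanishes at all the positions $(i,\sigma(i))$.

Adding a constant to a row or column changes the values of all permutations by the same amount. Hence, for any reduced form,
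$$Q(\sigma)\le Q(\tau)\quad\text{for every permutation }\tau. \tag{2}$$

## 3. REPAIR OF A REDUCED FORM BY MERGING ROWS

Suppose that one row of a reduced form has been altered. Put this row first, and order the columns so that the positions $(i,\sigma(i))$ make up the diagonal. We are then in the following situation.

**LEMMA 1.** — *Let $A$ be a real $n\times n$ matrix whose rows $2,\dots,n$ are nonnegative and vanish on the diagonal, the first row being arbitrary. In time $O(n^2)$ one can find a permutation $\sigma$ and numbers $u_i,v_j$ such that:*

(i) *$a_{ij}+u_i\ge v_j$ for all $i,j$, with equality when $j=\sigma(i)$;*

(ii) *$u_1=0$, and $u_i\ge\min_{j\ge2}a_{1j}$ for all $i\ge2$.*

*Proof.* — For $n=1$ take $u_1=0$ and $v_1=a_{11}$. For $n\ge2$, let $\delta=\min_{j\ge2}a_{1j}$. After exchanging two rows and the two corresponding columns, we may assume $\delta=a_{1n}$. Form a matrix $B$ of order $n-1$ by deleting row $n$ and column $n$, and replacing the first row by
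$$b_{1j}=\min\,(a_{1j},\ a_{nj}+\delta)\qquad(j<n). \tag{3}$$
Induction gives $\sigma,u,v$ for $B$. Since $b_{1j}\ge\delta$ for $1<j<n$, we have $u_i\ge\delta$ for $1<i<n$. Set
$$u_n=v_n=\delta .$$
Then (ii) holds for $A$. We check the inequalities (i).

- *Columns $j<n$.* Rows $2,\dots,n-1$ are as in $B$. By (3), the inequality $b_{1j}\ge v_j$ says exactly that (i) holds in both rows $1$ and $n$.
- *Column $n$.* Rows $1$ and $n$ both give equality, because $a_{1n}+u_1=\delta=a_{nn}+u_n$. In the other rows, $a_{in}\ge0$ and $u_i\ge\delta$.

Finally, let $j$ be the column assigned to the first row of $B$. As $b_{1j}=v_j$, one of the rows $1$ and $n$ of $A$ gives equality in column $j$. Assign column $j$ to that row and column $n$ to the other. The remaining rows keep their columns, and (i) is proved.

Working in place, with a copy of the old first row, the passage from $A$ to $B$ and back takes time $O(n)$. The total is therefore $O(n^2)$. $\square$

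By (i), the matrix $(a_{ij}+u_i-v_j)$ and the permutation $\sigma$ constitute a reduced form of $A$. Property (ii) serves only to carry the induction.

### An example

Two merging steps, with $\delta=-6$ and then $\delta=-5$, give
$$A=\begin{pmatrix}0&4&-6\\0&0&0\\3&1&0\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}-3&-5\\0&0\end{pmatrix}\ \longrightarrow\ (-5).$$
Thus $u=(0,-5,-6)$ and $v=(-5,-5,-6)$. On the way back, row 1 first yields column 1 to row 2 and takes column 2. It then yields column 2 to row 3 and takes column 3. The resulting reduced form, with $\sigma$ in bold type, is
$$\begin{pmatrix}5&9&\mathbf 0\\\mathbf 0&0&1\\2&\mathbf 0&0\end{pmatrix}.$$

## 4. SOLUTION OF THE SUBPROBLEM IN TIME $O(Mn^2)$

Following Minoux, we now admit the entries by increasing value. Write $\pi_l^+=\max(\pi_l,0)$. For $k=0,\dots,M$, let $Q^k$ be the $n\times n$ matrix which has $-\pi_l^+$ at the position of entry $l$ for each $l\le k$, and zeros elsewhere.

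**THEOREM 1** (Minoux 1986). — *For every nonnegative $n\times n$ traffic matrix with $M\ge1$ nonzero entries, and all real multipliers, subproblem* (1) *can be solved in worst case time $O(Mn^2)$.*

*Proof.* — Sorting the entries, even by insertion, takes time $O(M^2)$, and $M\le n^2$.

The zero matrix and the identity permutation are a reduced form of $Q^0$. Given a reduced form of $Q^{k-1}$, subtract $\pi_k^+$ from its matrix at the position of entry $k$. The result differs from $Q^k$ only by row and column constants, and at most one row has been altered. Lemma 1, applied after reordering as in Section 3, therefore gives a reduced form $(R^k,\sigma_k)$ of $Q^k$ in time $O(n^2)$.

Let $S_k$ consist of the entries $l\le k$ with $\pi_l>0$ which occupy a position $(i,\sigma_k(i))$. If there is no such entry, let $S_k=\{k\}$. These subsets are nonempty and independent, and they can all be formed and evaluated in time $O(Mn^2)$. We claim that the best of them solves (1).

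Let $S$ be any nonempty independent subset, and $k$ its largest element. Then $c(S_k)\le t_k=c(S)$, so it suffices to show $\pi(S)\le\pi(S_k)$. Complete the positions of $S$ to a permutation $\tau$. Since $Q^k$ has no positive entry, (2) gives
$$\pi(S)\ \le\ \sum_{l\in S}\pi_l^+\ \le\ -Q^k(\tau)\ \le\ -Q^k(\sigma_k).$$
In the first case of the definition of $S_k$, the last term equals $\pi(S_k)$. In the second case it is zero. No multiplier in $S$ is then positive, so that $\pi(S)\le\pi_k=\pi(S_k)$. $\square$

## 5. COMPARISON WITH EARLIER PROOFS AND CONCLUSIONS

Three observations may be made.

(a) A complete proof by flows must establish that one circuit restores optimality, that Dijkstra's algorithm finds it in time $O(n^2)$, and that the dual variables can be corrected so that the arc lengths have the right sign at the next step. A proof by the Hungarian method needs instead the invariants of an alternating tree, an augmentation step, and an array of slacks to reach $O(n^2)$.

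If the recursion of Lemma 1 is unrolled, it performs essentially the same computation as these methods. The gain is in what has to be proved. The labels are simply the first row of a smaller instance of the same problem, the dual correction is the single rule $u_n=v_n=\delta$, and the augmentation is a choice between two rows. No distance is defined or shown to be shortest, and no distinction is made between a repair which changes the assignment and one which does not.

(b) No part of assignment theory is presupposed. Indeed, starting from the zero matrix and adding the rows of a given matrix one at a time, $n$ applications of Lemma 1 prove that every real square matrix has a reduced form, and find one in time $O(n^3)$.

(c) The numbers handled remain small. Let $P=\max_l\pi_l^+$. If $(R,\sigma)$ is a reduced form of $Q=Q^k$, the row and column constants cancel in the identity
$$r_{i\sigma(h)}+r_{h\sigma(i)}=q_{i\sigma(h)}+q_{h\sigma(i)}-q_{i\sigma(i)}-q_{h\sigma(h)} .$$
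The right side is at most $2P$, so all entries of $R$ lie in $[0,2P]$. The matrices submitted to Lemma 1 thus have entries in $[-P,2P]$. Formula (3) preserves this range, and each $u_i$ or $v_j$ is zero or an entry of one of these matrices. Since no multiplication or division occurs, the procedure is also polynomial in the bit model when the data are rational.
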